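# Elementary Differentiation of the Min-Norm Point

Claude

*Autonomous unpublished manuscript*

## Abstract

How much optimization theory does it take to differentiate through submodular minimization? Djolonga and Krause showed that the directional derivative of the min-norm point solves a second min-norm problem, defined over the tight sets of the first. Their proof relies on a second-order sensitivity theorem for nonlinear programs. We give a short, self-contained proof that uses no multipliers, duality or constraint qualifications. The idea is that, after a small perturbation, the optimum can only move in directions that all have the same inner product with the old optimum. The shortest move is therefore the best one. The proof does not need the original inseparability assumption, and it shows that the first-order expansion is exact for small steps.

## 1 Introduction

The minimizers of a submodular function can be found by thresholding its *min-norm point*, the shortest vector in its base polytope. This point varies continuously with the function, so Djolonga and Krause [1] proposed using it as a layer in a deep network. Training such a network requires derivatives, and these can be one-sided even in very small instances.

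For example, take the cut function of a single edge $\{1,2\}$ of unit weight, and add the vertex scores $(-1+s,\,1)$. The base polytope is

$$\{\mathbf x\in\mathbb R^2 \mid x_1\le s,\ \ x_2\le 2,\ \ x_1+x_2=s\}.$$

For small $|s|$, its shortest vector is $(s/2,s/2)$ if $s\ge0$ and $(s,0)$ if $s\le 0$. The kink comes from the constraint on $x_1$, which is tight at $s=0$. The main theorem of [1], Theorem 5 there, gives the exact one-sided derivatives for mixtures of submodular functions in terms of such tight constraints. Our purpose is to prove that theorem from the definitions.

**Related work.** The proof in [1] checks four hypotheses of Shapiro's sensitivity theory [2], one of which is a constraint qualification obtained from inseparability. It then identifies the optimal face of a linearized problem, computes the second-order terms of the Lagrangian, and applies [2, Thm. 5.1]. Along the way it uses Theorems 3.15, 3.36 and 9.1 of Fujishige's book [3]. We know of no other published proof of the formula.

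One could instead start from the sensitivity theorems of Dempe [4] or Ralph and Dempe [5], or from parametric quadratic programming, where piecewise affine solution paths are well known (see e.g. [6]). These routes rest on KKT multipliers, and their output must still be translated into a statement about tight sets. For a fixed polyhedron, the local description of the projection by its active constraints is due to Haraux [7] and Pang [8]. Discarding slack constraints, as we do, is a standard step in that literature.

We borrow two further ideas. The level sets of the min-norm point are tight, as shown by Fujishige [9], and we include the usual exchange proof. Level sets also survive small perturbations and hence stay tight. Moondra, Mortagy and Gupta [10] used this observation to speed up projections of nearby points onto a fixed base polytope, and theirs is the closest earlier argument to ours.

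**Contributions.** We show that these ideas reduce the theorem to the expansion of a square (§3). The proof invokes no outside result beyond basic compactness and convexity, and it applies to all submodular functions. In §4 we use it to determine when the approximate Jacobian of [1] is exact, and to extend the formula beyond mixtures. The main proof does not depend on §4. Complete proofs are in Appendix A.

## 2 Background on Min-Norm Points

Let $V=\{1,\dots,n\}$. All set functions are real-valued on $2^V$ and vanish at $\emptyset$. For $\mathbf x\in\mathbb R^n$ we write $x(A)=\sum_{i\in A}x_i$. A function $F$ is *submodular* if $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T\subseteq V$. For a family $\mathcal D\subseteq 2^V$, put

$$\mathcal B(F\mid\mathcal D)=\{\mathbf x\in\mathbb R^n\mid x(A)\le F(A)\text{ for all }A\in\mathcal D,\ \ x(V)=F(V)\}.$$

The *base polytope* of a submodular $F$ is $\mathcal B(F)=\mathcal B(F\mid 2^V)$. It contains Edmonds' greedy vector [11], given by $g_i=F([i])-F([i-1])$, where $[i]=\{1,\dots,i\}$. Indeed, $g(V)=F(V)$, and submodularity gives

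$$g(A)\le\sum_{i\in A}\big(F(A\cap[i])-F(A\cap[i-1])\big)=F(A).$$

Every non-empty closed convex set has a unique shortest vector in the Euclidean norm. That of $\mathcal B(F)$ is the min-norm point, denoted by $\mathbf y_F$.

**Definition 1.** *A set $A$ is* tight *at $\mathbf x\in\mathcal B(F)$ if $x(A)=F(A)$. It is a* level set *of $\mathbf x$ if $x_i<x_j$ for all $i\in A$ and $j\notin A$.*

**Lemma 1** ([9]). *For submodular $F$, every level set of $\mathbf y_F$ is tight at $\mathbf y_F$.*

## 3 Min-Norm Differentiation

Fix a submodular $F$, write $\mathbf y=\mathbf y_F$, and let $\mathcal D$ be the family of sets tight at $\mathbf y$. Let $\gamma_1<\dots<\gamma_k$ be the distinct entries of $\mathbf y$, taken on the *blocks* $B_1,\dots,B_k$. The level sets of $\mathbf y$ are then $A_0=\emptyset$ and $A_j=B_1\cup\dots\cup B_j$. For a perturbing function $G$, define

$$\mathcal P=\{\mathbf u\in\mathcal B(G\mid\mathcal D)\mid u(A_j)=G(A_j)\text{ for }j=1,\dots,k\},
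\qquad
\mathbf d=\operatorname*{arg\,min}_{\mathbf u\in\mathcal P}\tfrac12\|\mathbf u\|^2. \tag{1}$$

**Theorem 1.** *Let $F$ and $G$ be submodular. Then $\mathcal P$ is non-empty, and for all sufficiently small $t>0$,*

$$\mathbf y_{F+tG}=\mathbf y+t\,\mathbf d .$$

*In particular, $\mathbf d$ is the directional derivative of the min-norm point at $F$ in direction $G$.*

*Proof outline (full proof in Appendix A).* For small $t$ the new optimum is close to $\mathbf y$. Slack sets therefore stay slack, and the $A_j$ stay level sets, so they stay tight. This makes the new optimum the shortest vector of $\mathbf y+t\mathcal P$. The vector $\mathbf y$ is constant on each block, and all $\mathbf u\in\mathcal P$ have the same block sums. Hence $\|\mathbf y+t\mathbf u\|^2=\text{const}+t^2\|\mathbf u\|^2$ on $\mathcal P$.

**Mixture models.** If $F_{\boldsymbol\theta}=\sum_l\theta_lG_l$, then $F_{\boldsymbol\theta'+t\mathbf v}=F_{\boldsymbol\theta'}+tF_{\mathbf v}$. Taking $F=F_{\boldsymbol\theta'}$ and $G=F_{\mathbf v}$ gives [1, Thm. 5] for every direction $\mathbf v$ such that $F_{\mathbf v}$ is submodular. We do not need its hypothesis that $F_{\boldsymbol\theta'}$ is inseparable.

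The equalities in [1, eq. (16)] are printed as $d(B_j)=F_{\mathbf v}(A_j)$. This is a misprint for $d(A_j)=F_{\mathbf v}(A_j)$, the form derived in Lemma 10 of that paper's supplement and used in (1). The printed system can be infeasible. For instance, if $n=2$ and $F=G$ takes the values $1,3,3$ on $\{1\},\{2\},V$, it demands $d_1=1$, $d_2=3$ and $d_1+d_2=3$.

**The role of Lemma 1.** The only lemma in the proof is itself a special case of the theorem. When $G=F$, scaling gives $\mathbf d=\mathbf y$, and the equalities in (1) then say that the level sets of $\mathbf y$ are tight. Any proof of Theorem 1 must therefore establish or assume this much.

## 4 Analysis

### 4.1 When is block averaging exact?

The approximate Jacobian of [1, Thm. 2], applied to the direction $G$, returns the vector $\widehat{\mathbf d}$ with entries

$$\widehat d_i=\frac{G(A_j)-G(A_{j-1})}{|B_j|}\qquad\text{for } i\in B_j .$$

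This is the solution of (1) with the inequalities removed, which gives the following test. Its last claim includes [1, Cor. 1].

**Corollary 1.** *For submodular $G$, we have $\mathbf d=\widehat{\mathbf d}$ if and only if $\widehat d(A)\le G(A)$ for all $A\in\mathcal D$. This holds for every submodular $G$ if and only if every set in $\mathcal D$ is a union of blocks.*

### 4.2 Beyond mixtures

The exact formula in [1] is limited to linear parametrizations. A Lipschitz bound removes this restriction. Its proof is the level-set comparison familiar from the max–min formula for isotonic regression [12], and we do not claim it as new.

**Lemma 2.** *For submodular $F$ and $F'$, we have $\|\mathbf y_F-\mathbf y_{F'}\|_\infty\le 2\max_{A}|F(A)-F'(A)|$.*

**Corollary 2.** *Suppose that $F_t$ is submodular for all small $t\ge0$, that $F_0=F$, and that $F_t(A)=F(A)+tG(A)+o(t)$ for every $A$. The function $G$ need not be submodular. Then $\mathcal P$ is non-empty and $\mathbf y_{F_t}=\mathbf y+t\,\mathbf d+o(t)$.*

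## 5 Conclusion

The derivative formula of Djolonga and Krause follows from the tightness of level sets, applied before and after the perturbation. Tightness fixes the block sums of the displacement, so the linear term of the objective is constant and only the length of the displacement remains to be minimized. The same formula holds for any submodular parametrization whose values have directional derivatives.

## A Proofs

The first two proofs make up the whole argument for the main theorem.

*Proof of Lemma 1.* Write $\mathbf y=\mathbf y_F$. If $S$ and $T$ are tight, then

$$y(S\cup T)+y(S\cap T)=F(S)+F(T)\ge F(S\cup T)+F(S\cap T).$$

Since $\mathbf y\in\mathcal B(F)$, both $S\cup T$ and $S\cap T$ are tight.

If $y_i<y_j$, some tight set $T_{ij}$ contains $i$ but not $j$. Otherwise, for small $\varepsilon>0$, the vector $\mathbf y+\varepsilon(\mathbf e_i-\mathbf e_j)$ would lie in $\mathcal B(F)$ and be shorter than $\mathbf y$. The sets $\emptyset$ and $V$ are tight, and any other level set $A$ equals $\bigcup_{i\in A}\bigcap_{j\notin A}T_{ij}$, so it is tight too. □

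*Proof of Theorem 1.* Write $F_t=F+tG$, which is submodular for $t\ge 0$, and $\mathbf y_t=\mathbf y_{F_t}$.

*Step 1: $\mathbf y_t\to\mathbf y$ as $t\downarrow0$.* Pick $\mathbf g\in\mathcal B(G)$. Then $\mathbf y+t\mathbf g\in\mathcal B(F_t)$, so $\|\mathbf y_t\|\le\|\mathbf y+t\mathbf g\|$. Thus $\mathbf y_t$ stays bounded as $t\downarrow 0$. Each limit point lies in $\mathcal B(F)$ and has norm at most $\|\mathbf y\|$, so it equals $\mathbf y$.

*Step 2: for small $t>0$, $\mathbf y_t$ is the shortest vector of $\mathbf y+t\mathcal P$.* By Step 1, the following finitely many strict inequalities, which hold at $t=0$, hold for all small $t$:

- (a) $y_t(A)<F_t(A)$ for every $A\notin\mathcal D$;
- (b) the inequalities saying that each $A_j$ is a level set of $\mathbf y_t$.

We have $y(A)=F(A)$ for $A\in\mathcal D$, and every $A_j$ is in $\mathcal D$ by Lemma 1. Hence

$$\mathbf y+t\mathcal P=\{\mathbf x\mid x(A)\le F_t(A)\text{ for }A\in\mathcal D,\ \ x(A_j)=F_t(A_j)\text{ for }j=1,\dots,k\}.$$

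This set contains $\mathbf y_t$, by (b) and Lemma 1 applied to $F_t$. In particular, $\mathcal P\neq\emptyset$.

Suppose that it contained a shorter vector $\mathbf x$. For small $\varepsilon>0$, the point $\mathbf y_t+\varepsilon(\mathbf x-\mathbf y_t)$ would then be shorter than $\mathbf y_t$. It would also lie in $\mathcal B(F_t)$: the inequalities for $A\in\mathcal D$ and the equality for $A_k=V$ hold by convexity, and the remaining inequalities hold by (a). This contradicts the definition of $\mathbf y_t$.

*Step 3: the shortest vector of $\mathbf y+t\mathcal P$ is $\mathbf y+t\mathbf d$.* For $\mathbf u\in\mathcal P$, the inner product

$$\mathbf y^T\mathbf u=\sum_{j=1}^k\gamma_j\,u(B_j)=\sum_{j=1}^k\gamma_j\big(G(A_j)-G(A_{j-1})\big)$$

does not depend on $\mathbf u$. So $\|\mathbf y+t\mathbf u\|^2=\|\mathbf y\|^2+2t\,\mathbf y^T\mathbf u+t^2\|\mathbf u\|^2$ is minimized over $\mathcal P$ exactly at $\mathbf u=\mathbf d$. □

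*Proof of Corollary 1.* The equalities in (1) prescribe the block sums, and $\widehat{\mathbf d}$ is the shortest vector with those sums. So $\mathbf d=\widehat{\mathbf d}$ if and only if $\widehat{\mathbf d}\in\mathcal P$, which is the first claim.

If $A$ is a union of blocks and $G$ is submodular, then

$$\widehat d(A)=\sum_{j:\,B_j\subseteq A}\big(G(A_j)-G(A_{j-1})\big)\le\sum_{j:\,B_j\subseteq A}\big(G(A\cap A_j)-G(A\cap A_{j-1})\big)=G(A).$$

Conversely, suppose that $A\in\mathcal D$ meets $B_j$ but misses some $i\in B_j$. The modular function $G(S)=|S\cap\{i\}|$ then gives $\widehat d(A)=|A\cap B_j|/|B_j|>0=G(A)$. □

*Proof of Lemma 2.* Write $\mathbf x=\mathbf y_F$, $\mathbf x'=\mathbf y_{F'}$ and $\delta=\max_A|F(A)-F'(A)|$. Fix $i$, and let

$$S=\{l\mid x_l\le x_i\},\qquad T=\{l\mid x'_l<x'_i\},\qquad R=S\setminus T.$$

Note that $i\in R$. Lemma 1 gives $x(S)=F(S)$ and $x'(T)=F'(T)$. Therefore

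$$\begin{aligned}
|R|\,x_i&\ \ge\ x(S)-x(S\cap T)\ \ge\ F(S)-F(S\cap T)\ \ge\ F(S\cup T)-F(T),\\
|R|\,x'_i&\ \le\ x'(S\cup T)-x'(T)\ \le\ F'(S\cup T)-F'(T).
\end{aligned}$$

Subtracting gives $x'_i-x_i\le2\delta/|R|\le 2\delta$. Exchanging $F$ and $F'$ completes the proof. □

*Proof of Corollary 2.* We first check that $F+tG$ is submodular for small $t>0$. Consider one of the finitely many submodular inequalities. If it is strict for $F$, it holds for $F+tG$ when $t$ is small. If it is an equality for $F$, it holds for $(F_t-F)/t$, hence for the limit $G$, and hence for $F+tG$.

Lemma 2 now gives $\mathbf y_{F+tG}\to\mathbf y$. Steps 2 and 3 of the proof of Theorem 1 use only this convergence and the submodularity of $F$ and $F+tG$. So $\mathcal P\ne\emptyset$ and $\mathbf y_{F+tG}=\mathbf y+t\mathbf d$ for small $t$. Finally, Lemma 2 gives $\mathbf y_{F_t}-\mathbf y_{F+tG}=o(t)$. □
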